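# Active Boosting Updates Are Not Bayes Consistent: Exact Limiting Errors and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mirror ascent boosters of Naghibi and Pfister have a lazy and an active version, with the same training error bounds. We ask which classifier they reach when the labels are noisy. The lazy version attains the Bayes error $\beta$. The active version can fail to do so whenever its projection can zero or cap a weight. We determine its worst limiting error $\epsilon$ exactly. It is given by $\epsilon^2=\beta(1-\epsilon)$ for SparseBoost, by $\epsilon=3\beta/(1+4\beta)$ for quadratic MABoost, and by $k\epsilon\ln(\epsilon/\beta)=\ln\frac1{2\beta}$ for smooth-MABoost with cap $k>\frac1{2\beta}$. For SparseBoost the failure persists with exact edge maximization and under every stopping rule. A different output rule, which needs no retraining, restores consistency.

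## 1 Introduction

Boosting alternates between reweighting the examples and adding a weak hypothesis to a vote. If an instance can carry either label, no vote is perfect, and one asks instead whether the error tends to the Bayes error. For boosters that minimize a convex loss this is well understood. With a rich enough hypothesis class their population versions converge to the Bayes classifier [2], and early stopping carries this over to samples [3, 4, 5]. The negative result of Long and Servedio [6] uses a restricted class, and the failure on their data disappears with richer models [7].

Naghibi and Pfister [1] design boosters without choosing a loss. Their framework, MABoost, updates the weights by mirror ascent and projects them onto a set of admissible distributions, which yields sparse and smooth boosters. The *lazy* update projects the accumulated sum of all steps. The *active* update starts each step from the previous projected weights. Active projections also appear in the hard-core construction of Barak, Hardt and Kale [8], and lazy ones in private boosting [9].

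Active weights depend on the order in which the hypotheses arrived, so the arguments of [2–5] do not apply to them. The bounds of [1], like those for earlier smooth boosters [10, 11], stop improving when the edges vanish. Agnostic boosters that reach the optimal error [12, 13] use other updates. What, then, does an active booster converge to on noisy data? If the limit is not the Bayes classifier, how bad can it be?

It is known that the two updates differ by accumulated projection terms [14], and that successive projections need a correction to find the nearest feasible point [15]. To our knowledge, the effect of these terms on the error of a boosted classifier has not been studied.

### 1.1 Our Results

We assume a weak learner that always finds a fixed fraction of the best possible edge. This removes any obstacle caused by the hypothesis class. We first show that the lazy update is consistent, and that the active update is consistent only when it coincides with the lazy one (Theorem 1).

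We then find the exact worst limiting error of three algorithms of [1] (Theorems 2 and 3).

| Active algorithm | Worst limiting error $\epsilon$ | At $\beta=1\%$ |
|---|---|---|
| Smooth-MABoost, $k>\frac1{2\beta}$ | $k\epsilon\ln(\epsilon/\beta)=\ln\frac1{2\beta}$ | $4.9\%$ for $k=51$ |
| Quadratic MABoost | $\epsilon=3\beta/(1+4\beta)$ | $2.9\%$ |
| SparseBoost | $\epsilon^2=\beta(1-\epsilon)$ | $9.5\%$ |

For SparseBoost the lower bound holds in a stronger form (Theorem 4). The weak learner maximizes the edge over a fixed class that is closed under negation and spans all functions. The error is large in every round, and it stays large when the algorithm is trained on a large random sample.

Finally, we show that the weights retain the information that the vote loses. Running the weight recursion for both labels of a test point gives a consistent classifier (Theorem 5).

## 2 Preliminaries

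Let $D$ be a distribution of pairs $(x,a)\in\mathcal X\times\{-1,+1\}$, where $\mathcal X$ is finite and each $x$ has positive mass. It may be a population or the empirical distribution of $N$ examples. Put $p(x)=\Pr(a=1\mid x)$ and $q=\min(p,1-p)$. A point is *clean* if $q=0$ and *noisy* otherwise. The Bayes error is $\beta=\mathbb Eq$, and we assume $0<\beta<\frac12$. Inner products and norms are taken with respect to $D$, and $\|\cdot\|$ is the $L_2$ norm.

Weights are densities $u(x,a)$, that is, $N$ times the weights of [1]. We abbreviate $u(x,\pm1)$ to $u^\pm$. A weight vector is *feasible* if $0\le u\le k$ and $\mathbb Eu=1$, where $k=\infty$ is allowed.

The regularizer is $\mathcal R(u)=\mathbb E\phi(u)$. The function $\phi$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. We assume that $\phi''$ has a positive lower bound on bounded intervals and that $\phi'(\infty)=\infty$. Write $\theta=\phi'(u)$. The strong convexity required in [1] takes the form
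$$B(v,u):=\mathcal R(v)-\mathcal R(u)-\langle\theta,v-u\rangle\ \ge\ \tfrac12\|v-u\|_1^2$$
for feasible weights. Let $\operatorname{clip}$ denote the nearest-point map onto $J=\mathbb R\cap[\phi'(0^+),\phi'(k)]$.

**Definition 1 (Wall).** *An algorithm has a floor at $\omega=0$ if $\phi'(0^+)$ is finite, and a cap at $\omega=k$ if $k$ is finite. Either is called a wall. We consider algorithms with at most one wall, and set $\omega=0$ if there is none.*

Writing out the Bregman projections of [1] gives the following algorithm.

> **Algorithm 1: MABoost**
>
> Set $u_0=1$, $F_0=0$ and $C_0=\phi'(1)$. For $t=0,1,\dots$:
>
> (a) Receive $h_t:\mathcal X\to[-1,1]$, with edge $g_t=\langle u_t,ah_t\rangle\ge0$.
>
> (b) Set $F_{t+1}=F_t+g_th_t$ and $C_{t+1}=C_t+\lambda_t$, and update
> $$\theta_{t+1}=\operatorname{clip}(\theta_t+\lambda_t-g_tah_t)\quad\text{(active)},$$
> $$\theta_{t+1}=\operatorname{clip}(C_{t+1}-aF_{t+1})\quad\text{(lazy)},$$
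> where the number $\lambda_t$ makes $\mathbb Eu_{t+1}=1$.
>
> **Output:** the vote $\operatorname{sign}F_t$, whose error is denoted by $\epsilon_t$.

*Smooth-MABoost* has $\phi(s)=s\ln s-s$ and $k<\infty$. *Quadratic MABoost* has $\phi(s)=s^2/2$ and $k=\infty$. *SparseBoost*, which we take without its optional $\ell_1$ penalty, is quadratic MABoost without normalization: $\lambda_t=0$, and every $u\ge0$ is feasible. In all three cases $g_t$ is the step size of [1], up to the scale factor $N$. The recursion defines weights for both labels of each point, even a label of probability zero.

The *residual* of $u$ is $r=pu^+-(1-p)u^-$. Since $\langle u,ah\rangle=\mathbb E[rh]$, the best possible edge is $\rho=\mathbb E|r|$. We call $u$ *balanced* if $r=0$.

**Definition 2 (Weak learners).** *A weak learner is complete if there is a $\kappa>0$ such that $g_t\ge\kappa\rho_t$ in every round. It is greedy if it maximizes the edge over a finite class $\mathcal H=-\mathcal H$ that spans $\mathbb R^{\mathcal X}$.*

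A greedy learner is complete, because $r\mapsto\max_{h\in\mathcal H}\mathbb E[rh]$ is a norm on a finite-dimensional space.

We assume throughout that $k>\frac1{2\beta}$. If $k<\frac1{2\beta}$, the Bayes classifier always has edge at least $1-2k\beta$, and [1] already gives a limiting error of at most $1/k$.

Define the *offset* $L$ and the potential $\Psi$ by
$$\theta=C-aF+L,\qquad \Psi=C-\phi(1)-\mathbb E[u\theta-\phi(u)]+\omega\,\mathbb EL. \tag{1}$$
We have $L\ge0$ with a floor, $L\le0$ with a cap, and $L=0$ without a wall. Under the active update, $|L|$ is the total amount clipped so far. The next lemma is the regret calculation of [1] with the offset retained.

**Lemma 1.** *For both updates, $\Psi_0=0$ and $\Psi_{t+1}\ge\Psi_t+g_t^2/2$. For every balanced feasible $v$,*
$$\Psi_t+B(v,u_t)+\langle v-\omega,L_t\rangle=B(v,u_0), \tag{2}$$
*and the three terms on the left are nonnegative. Under the active update, $B(v,u_t)$ is nonincreasing. Moreover, an active step from $u$ to $u'$, with any function $f$ in place of $g_th_t$, satisfies*
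$$\Psi'-\Psi=\langle u',af\rangle+B(u',u). \tag{3}$$

**Lemma 2.** *With a complete weak learner, $g_t\to0$ and $\rho_t\to0$. There is a constant $c_\phi\in(0,1)$ such that $C_t\ge\phi'(c_\phi)$. If there is no floor, the weights at noisy points stay bounded away from zero, and the vote is eventually correct at every clean point.*

Proofs not given in the main text are in the Supplement.

## 3 Boosting with Noisy Labels

For a given algorithm, let $\epsilon^*(\beta)$ be the supremum of $\limsup_t\epsilon_t$ over all distributions with Bayes error $\beta$ and all complete weak learners.

**Theorem 1.** *The lazy update has $\epsilon^*(\beta)=\beta$. Without a wall, the active update is identical to the lazy one. With a wall, the active update has $\epsilon^*(\beta)>\beta$.*

The first statement is of the same kind as the results in [2, 3], and is included for comparison. The last one comes from the following mechanism. Suppose the score $F(x)$ moves far enough for one label to be clipped, and then comes back. The clipped amount remains as an offset between the two labels. Their weights now balance at a shifted score, which can have the wrong sign. Once they are balanced, the weak learner sees nothing to correct.

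To make this quantitative, consider a normalized algorithm with a wall. Fix $\epsilon>\beta$ with $b=\epsilon+\beta<1$, and put
$$\ell=\phi'\!\left(\tfrac1{2\beta}\right)-\phi'\!\left(\tfrac1{2\epsilon}\right).$$
Take a noisy region of mass $b$ on which $p=\epsilon/b$, and a clean point $x_0$ of mass $1-b$ with label $+1$. The Bayes error is $\beta$, and predicting $-1$ on the noisy region costs $\epsilon$.

For a number $C$ and $\tau\in[0,1]$, define the following *ideal state*, in which $F=0$ on the noisy region.

- A fraction $1-\tau$ of the noisy region has $(\theta^+,\theta^-)=(C,C)$.
- The rest has $(C,C+\ell)$ in the case of a floor, and $(C-\ell,C)$ in the case of a cap.
- The point $x_0$ has offset zero and the weight $\bar u$ that makes $\mathbb Eu=1$.

Let $\Psi^0(C,\tau)$ be its potential. We have $d(u\theta-\phi(u))=u\,d\theta$, and $\bar u$ decreases with $C$. Therefore
$$\partial_C\Psi^0=(1-b)\,\bar u\,\bigl(1-\partial_C\phi'(\bar u)\bigr)\ge(1-b)\bar u. \tag{4}$$

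**Lemma 3.** *Suppose there is a continuous function $\bar C:[0,1]\to\operatorname{int}J$ with $\bar C(0)=\phi'(1)$ such that $\Psi^0=0$ and $0<\bar u<k$ at every $(\bar C(\tau),\tau)$. Then, for some distribution with Bayes error $\beta$ and some complete weak learner, the active update has $\epsilon_t\ge\epsilon$ for all large $t$.*

*Proof of Theorem 1.* Under the lazy update, the label rejected by the vote has at least the weight of the accepted label. By Lemma 2, its weight is also at least $c_\phi$. Thus $|r|\ge(1-2q)c_\phi$ wherever the vote rejects the more likely label. It follows that $\epsilon_t\le\beta+\rho_t/c_\phi\to\beta$. Without a wall, $\operatorname{clip}$ is the identity and the two updates agree.

Now let there be a wall. At $\epsilon=\beta$ we have $\ell=0$, so $\Psi^0$ does not depend on $\tau$. It vanishes at $C=\phi'(1)$, where all weights equal 1, and this root is simple by (4). For $\epsilon$ slightly larger than $\beta$, the implicit function theorem gives the curve required by Lemma 3. The unnormalized case, SparseBoost, follows from Theorem 4. ∎

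### 3.1 Smooth Boosting

**Theorem 2.** *For active smooth-MABoost, $\epsilon^*(\beta)$ is the solution $\epsilon>\beta$ of*
$$k\,\epsilon\ln\frac\epsilon\beta=\ln\frac1{2\beta}.$$

*Proof.* We begin with the upper bound. Put $H=-L\ge0$. Then $\ln u=C-aF-H$, and $\Psi\ge0$ reads $k\,\mathbb EH\le C$. By Lemma 2, clean points eventually contribute no error. In the rest of the upper bound, all expectations except $\mathbb EH$ are restricted to noisy points.

Fix a large $t$. Let the subscripts 1 and 2 denote the more likely and the less likely label. Let $e\in\{q,1-q\}$ be the conditional error of the vote, and put $X=\ln(u_2/u_1)$. Lemma 2 gives
$$X=\ln\tfrac{1-q}q+o(1),\qquad \mathbb E[qu_2]=\tfrac12+o(1).$$
From (1),
$$H_1+H_2=2(C-\ln u_2)+X,\qquad H_1-H_2=X-2a_1F.$$
Hence $H_1\ge X$ wherever the vote rejects label 1. With $Z=\mathbb E[e\ln(e/q)]$, this gives $\mathbb EH\ge Z-o(1)$. It also gives
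$$\begin{aligned}\mathbb EH&\ge\mathbb E\bigl[q(H_1+H_2)+(1-2q)H_1\bigr]\\&\ge2\,\mathbb E[q(C-\ln u_2)]+\mathbb E[eX]\ \ge\ 2\beta\left(C-\ln\tfrac1{2\beta}\right)+Z-o(1),\end{aligned}$$
where the last step uses Jensen's inequality. Combining the two bounds,
$$C\ge k\,\mathbb EH\ge kZ+2k\beta\left(C-\ln\tfrac1{2\beta}\right)_+-o(1).$$
Since $2k\beta>1$, we obtain $kZ\le\ln\frac1{2\beta}+o(1)$. The log-sum inequality gives $Z\ge\epsilon_t\ln(\epsilon_t/\beta)$, which proves the upper bound.

For the lower bound, take $\epsilon>\beta$ below the stated solution. Here $\ell=\ln(\epsilon/\beta)$ and $\Psi^0=C-k\tau\epsilon\ell$, so we set $\bar C(\tau)=k\tau\epsilon\ell$. Then $e^{\bar C}<\frac1{2\beta}<k$.

The total weight of the noisy region is $e^{\bar C}(b-\tau(\epsilon-\beta))$. Its logarithmic derivative is at least $k\epsilon\ell-(\epsilon-\beta)/(2\beta)$, which is positive because $\epsilon\ell\ge\epsilon-\beta$. This weight therefore increases from $b$ to $2\beta e^{k\epsilon\ell}<1$. Thus $b<1$ and $0<\bar u\le1$, and Lemma 3 applies. ∎

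**Observation.** A cap just below $\frac1{2\beta}$ guarantees a limiting error of at most about $2\beta$. For $k=c/\beta$ with any fixed $c>\frac12$, Theorem 2 gives instead
$$\frac{\epsilon^*(\beta)}{\beta}\sim\frac{\ln(1/\beta)}{c\,\ln\ln(1/\beta)}\qquad(\beta\to0).$$
A slight underestimate of the noise can therefore cost an unbounded factor.

### 3.2 Sparse Boosting

Both quadratic algorithms have a floor, which is what makes their distributions sparse.

**Theorem 3.** *Under the active update,*
$$\epsilon^*(\beta)=\frac{\sqrt{\beta^2+4\beta}-\beta}2\ \ \text{for SparseBoost},\qquad \epsilon^*(\beta)=\frac{3\beta}{1+4\beta}\ \ \text{for quadratic MABoost}.$$
*In both cases $\epsilon_t\le\epsilon^*(\beta)+2\rho_t$ in every round, for every weak learner.*

*Proof.* Let $\epsilon_\circ$ be the claimed value and put $\alpha=\epsilon_\circ/\beta>1$. The inequality $\Psi\ge0$ reads $\|u\|^2\le2C-1$. SparseBoost has $C=1$. MABoost has $C\ge1$, because $\|u\|\ge\mathbb Eu=1$.

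Put $y=u/C$, and use $e$ and the subscripts 1 and 2 as above. Since $L\ge0$, the rejected label has $y\ge1$, and $S=y_1+y_2\ge2$. The quantity $\tilde r=(1-q)y_1-qy_2$ satisfies $|\tilde r|\le|r|$. We claim that, for $0\le\mu\le\min(2,\alpha-1)$,
$$\mathbb E[y^2-\mu y\mid x]\ \ge\ (1+2\alpha-2\mu)e-\alpha^2q-2\alpha|r|. \tag{5}$$

Suppose first that the vote rejects label 1, so that $e=1-q$ and $y_1\ge1$. By $y_1^2\ge2y_1-1$ and $y_2^2\ge2\alpha y_2-\alpha^2$, the left side is at least
$$(2+2\alpha-2\mu)(1-q)y_1-(2\alpha-\mu)\tilde r-(1-q)-\alpha^2q.$$
This implies (5).

Otherwise $e=q$. Substitute $y_1=qS+\tilde r$ and $y_2=(1-q)S-\tilde r$. The left side becomes
$$q(1-q)(S^2-2\mu S)+\tilde r^2-\mu(1-2q)\tilde r\ \ge\ 4(1-\mu)q(1-q)-\mu|r|.$$
It remains to check that $4(1-\mu)(1-q)\ge2-2\mu-(\alpha-1)^2$. For $\mu\le1$ this follows from $q\le\frac12$. For $\mu>1$ it follows from $4-4\mu\ge2-2\mu-\mu^2$ and $\mu\le\alpha-1$. This proves (5).

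For SparseBoost, average (5) with $\mu=0$. Using $\epsilon_\circ+\epsilon_\circ^2/\beta=1$, we get
$$(1+2\alpha)\epsilon_t\le1+\alpha^2\beta+2\alpha\rho_t=(1+2\alpha)\epsilon_\circ+2\alpha\rho_t.$$
For MABoost, $\alpha=3-4\epsilon_\circ$ and we take $\mu=\alpha-1$. Then $\mathbb E[y^2-\mu y]\le(2-\mu)/C-1/C^2\le4\epsilon_\circ^2$, so
$$3\epsilon_t\le4\epsilon_\circ^2+\alpha^2\beta+2\alpha\rho_t\le3\epsilon_\circ+6\rho_t.$$
Both upper bounds follow.

For the MABoost lower bound, let $\beta<\epsilon<\epsilon_\circ$, so that $b<1$. Here $\ell=\frac1{2\beta}-\frac1{2\epsilon}$ and $(1-b)\bar u=1-bC-\tau\beta\ell$. Completing the square gives
$$2\Psi^0=Q(\tau)-\frac{1-b}b\,\bar u^2,\qquad Q(\tau)=\frac{(1-\tau\beta\ell)^2}b-1-\tau\beta\ell^2.$$
On $[0,1]$, the function $Q$ decreases from $\frac{1-b}b$ to $\frac{3\beta-\epsilon}{4\beta\epsilon}-1>0$. Define $\bar C$ by $\bar u=\sqrt{bQ/(1-b)}$. Then $\bar C(0)=1$ and $\bar C=(1+\|u\|^2)/2>0$, so Lemma 3 applies. The SparseBoost lower bound is Theorem 4. ∎

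### 3.3 Greedy Weak Learners

The learner in Lemma 3 returns small edges on purpose. For SparseBoost, neither maximizing the edge nor stopping early improves the worst case.

**Theorem 4.** *Let $\epsilon>\beta$ satisfy $\epsilon^2<\beta(1-\epsilon)$. There are a distribution $D$ with Bayes error $\beta$ and a finite spanning class $\mathcal H=-\mathcal H$ such that active SparseBoost with the greedy learner has $\epsilon_t\ge\epsilon$ for all $t\ge1$, however ties are broken.*

*If it is trained on $N$ independent examples from $D$, then with probability tending to 1 as $N\to\infty$, its error under $D$ is at least $\epsilon$ for all $t\ge1$.*

The class in Theorem 4 is real-valued, as [1] permits. Inconsistency also occurs with a standard binary class.

**Example.** Let $x$ be uniform on $\{\pm1\}^4$, and let $\mathcal H$ consist of the parities and their negations. Set $p(x)=j/3$ if $x$ has $j\le3$ positive coordinates, and $p(x^*)=12/25$ at $x^*=(1,1,1,1)$. The Bayes label at $x^*$ is $-1$. Active SparseBoost with the greedy learner predicts $+1$ there in all sufficiently late rounds.

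### 3.4 A Consistent Output Rule

Given the stored triples $(h_t,g_t,\lambda_t)$, the weights $u_t^\pm(x)$ can be computed at any point without knowing its label. We predict, essentially, the label with the smaller weight. Feldman's booster [13] also evaluates a clipped recursion at prediction time.

**Theorem 5.** *Under the active update with a complete weak learner, the error of*
$$\operatorname{sign}\bigl(u_t^--u_t^++\sqrt{g_t}\,\operatorname{sign}F_t\bigr)$$
*tends to $\beta$. For the two quadratic algorithms the last term can be omitted: the estimate $\hat p_t=u_t^-/(u_t^++u_t^-)$ satisfies $\mathbb E|\hat p_t-p|\le\rho_t/2$, and $\operatorname{sign}(u_t^--u_t^+)$ has error at most $\beta+\rho_t$.*

*Proof.* Put $U=u^++u^-$. Then $r=U(p-\hat p)$ and $u^--u^+=U(2\hat p-1)$. In the quadratic case $U\ge2C\ge2$, so $|p-\hat p|\le|r|/2$. Wherever $\hat p$ and $p$ lead to different labels, $|2p-1|\le2|p-\hat p|$. This proves both quantitative claims.

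In general, the rule is eventually correct at any point where $p\ne\frac12$ and $U$ stays bounded away from zero. With a floor, $U\ge c_\phi$ everywhere, by (1) and Lemma 2. Without a floor, Lemma 2 gives such a bound at the noisy points.

At a clean point of an algorithm without a floor, the true label has positive weight at most $g_t/(\kappa D(x))$. This is eventually smaller than $\sqrt{g_t}$. The vote is eventually correct there by Lemma 2, and hence so is the rule. ∎

For SparseBoost the weights follow Lindley's recursion [16], which has a closed form. Let $\overline F_t=\max(1,F_1,\dots,F_t)$ and $\underline F_t=\min(-1,F_1,\dots,F_t)$. By induction, $u_t^+=\overline F_t-F_t$ and $u_t^-=F_t-\underline F_t$. The corrected classifier is therefore
$$\operatorname{sign}\Bigl(F_t-\tfrac12\bigl(\overline F_t+\underline F_t\bigr)\Bigr).$$
Lemma 1 with $v=0$ gives $\sum_tg_t^2\le1$. Among the first $T$ rounds, the one with the smallest edge thus has corrected error at most $\beta+1/(\kappa\sqrt T)$.

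## 4 Conclusion and Discussion

The lazy and active updates have the same weak-to-strong guarantees but different limits on noisy data. The projection that makes an active booster sparse or smooth also shifts its decision threshold. We found the exact worst-case cost of this shift for three algorithms, and removed it by changing only the output rule.

Our sharp lower bounds use real-valued hypotheses and a constant $\kappa$ that depends on the instance. We do not know the worst case for a fixed $\kappa$, or for greedy learners with binary hypotheses. It is also open whether greedy learners attain the bounds for the two normalized algorithms, as they do for SparseBoost.

## Supplement

### Proof of Lemma 1

Substitution gives $\Psi_0=0$. For a step with increment $f$, equation (1) gives $\theta'-\theta=\lambda-af+L'-L$. The definition of $B$ gives
$$\langle u',\theta'-\theta\rangle=\mathbb E[u'\theta'-\phi(u')]-\mathbb E[u\theta-\phi(u)]+B(u',u).$$
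Also $\langle u',\lambda\rangle=\lambda$, since either $\mathbb Eu'=1$ or $\lambda=0$. Hence
$$\Psi'-\Psi=\langle u',af\rangle+B(u',u)-\langle u'-\omega,L'-L\rangle.$$

Under the active update, $L$ changes only where $u'=\omega$, which proves (3). Under the lazy update, $(u'-\omega)L'=0$ and $(u'-\omega)L\ge0$, so (3) holds with $\ge$. For $f=gh$, both updates therefore satisfy
$$\Psi'-\Psi\ge g^2-g\|u'-u\|_1+\tfrac12\|u'-u\|_1^2\ge g^2/2.$$

If $v$ is balanced, then $\langle v,aF\rangle=0$, so $\langle v,\theta\rangle=C\,\mathbb Ev+\langle v,L\rangle$. The left side of (2) thus equals $\mathcal R(v)-\phi(1)+C(1-\mathbb Ev)$. This is $B(v,u_0)$, because either $\mathbb Ev=1$ or $C=\phi'(1)$.

Finally, $v-\omega$ and $L$ have the same sign. Under the active update, the first and third terms of (2) are nondecreasing, so the second is nonincreasing. ∎

### Proof of Lemma 2

On the support of $D$, define $v(x,a)=q(x)/(2\beta\Pr(a\mid x))$. This vector is balanced, has mean 1, and is at most $\frac1{2\beta}<k$. By Lemma 1, $\sum_tg_t^2\le2B(v,u_0)$. Hence $g_t\to0$, and completeness gives $\rho_t\to0$.

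Convexity gives $u\theta-\phi(u)\ge-\phi(0)$. Since $\Psi\ge0$ and $\omega\,\mathbb EL\le0$, we get $C\ge\phi(1)-\phi(0)$. By the mean value theorem this equals $\phi'(c_\phi)$ for some $c_\phi\in(0,1)$.

Suppose there is no floor, so that $\phi'(0^+)=-\infty$. The divergence $B(v,u_t)$ is bounded and $v>0$ at noisy points, so the weights there stay bounded away from zero. The offset is bounded on the support of $D$: it is zero without a wall, and with a cap we use (2) and $\max v<k$. At a clean point, the weight of the true label is $|r_t|\to0$. Hence $aF_t=C_t+L_t-\theta_t\to\infty$. ∎

### Proof of Lemma 3

Divide the noisy region into points $x_1,\dots,x_n$ of mass $b/n$. Let $v$ be the balanced density with $v^+=\frac1{2\epsilon}$ and $v^-=\frac1{2\beta}$ on these points, and with $v=0$ at $x_0$. We construct a path of states that ends near $v$, and then turn it into a run.

**The path.** Fix a small $\zeta>0$. Put $\ell'=\ell+2\zeta$ and $W=|C-\phi'(\omega)|$. Only one label of each $x_j$ receives an offset: the label $-1$ for a floor, and the label $+1$ for a cap.

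We treat $x_j$ during $\tau\in[\frac{j-1}n,\frac jn]$, which we split into three equal parts. With $s$ running from 0 to 1 in each part, the pair $(F,|L|)$ at $x_j$ is successively
$$(-sW,\ 0),\qquad(-W-s\ell',\ s\ell'),\qquad\bigl(-(1-s)(W+\ell')-s\zeta,\ \ell'\bigr).$$
It equals $(0,0)$ before this interval and $(-\zeta,\ell')$ after it. Define $\theta$ by (1). The designated label reaches the wall in the first part, stays on it in the second, and leaves it in the third. The other label stays off the wall. Afterwards, $\theta^--\theta^+=\ell$.

At $x_0$, choose the weight $\bar u$ so that $\mathbb Eu=1$, and set $F(x_0)=C-\phi'(\bar u)$.

This defines a state with potential $\Psi(C,\tau)$. Consider a small compact neighborhood of the graph of $\bar C$. For large $n$ and small $\zeta$, the state is feasible there and Lipschitz in $(C,\tau)$. As $n\to\infty$ and $\zeta\to0$, the difference $\Psi-\Psi^0$ tends to zero uniformly, and so does its Lipschitz constant in $C$. This holds for three reasons:

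- The point under treatment has mass $b/n$. Its values of $\theta$ are affine in $C$ with bounded coefficients, and $(\phi')^{-1}$ is locally Lipschitz on $J$.
- The fraction of points already treated is within $1/n$ of $\tau$.
- At treated points, $\theta$ and $L$ are within $2\zeta$ of their ideal values, and the weights are $C^1$ functions of $\theta$.

By (4), $\Psi$ therefore increases in $C$ at a rate bounded away from zero. For small $\sigma>0$, the equation $\Psi(C,\tau)=\sigma\tau$ has a unique solution $C(\tau)$ in the neighborhood, and this solution is Lipschitz. At $\tau=0$ it gives the initial state of Algorithm 1.

Extend the path past $\tau=1$ by increasing $C$ at unit speed, keeping $F$ and $L$ fixed at the noisy points. By the calculation in (4), $\Psi$ increases at rate at least $(1-b)\bar u$. Since $\theta^--\theta^+=\ell$, the weights tend to $v$ as $\bar u$ falls to zero. Stop at a small positive value of $\bar u$. The whole path is Lipschitz, and $\Psi$ increases along it at a rate of at least some $\sigma'>0$.

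**The run.** Choose a fine grid that contains the endpoints of all parts. Consider consecutive grid states at parameter distance $d$, and put $f=F'-F$. The offset changes only where the new weight is on the wall, and it changes with the correct sign. The second state is therefore exactly the active update of the first by $f$. By (3),
$$\langle u,af\rangle\ge\sigma'd-O(d^2),\qquad\text{while}\qquad\|f\|_\infty^2=O(d^2).$$
On a fine enough grid, $h=f/\sqrt{\langle u,af\rangle}$ takes values in $[-1,1]$. Its edge $g$ is positive, and $gh=f$.

Let the weak learner return these finitely many hypotheses, and $\operatorname{sign}r_t$ in all later rounds. This learner is complete.

The divergence $B(v,u)$ at the end of the path can be made arbitrarily small, and by Lemma 1 it never increases afterwards. The noisy weights thus remain near $v$ and are not clipped again. So $F_t(x_j)=(\theta^--\theta^+-\ell')/2$ stays within $\zeta/2$ of $-\zeta$. Every $x_j$ is labeled $-1$, and $\epsilon_t\ge\epsilon$. ∎

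### Proof of Theorem 4

Put $b=\epsilon+\beta$ and $q=\beta/b$. Take noisy points $x_1,\dots,x_n$ with mass $\mu=b/n$ and $p=1-q$. All other points will be clean, with label $+1$.

We push the scores of the noisy points down one at a time. The return of each point supplies most of the edge needed to push the next. Hundal [17] used a similar nearly lossless transfer along a chain of coordinates for alternating projections.

**Step 1: a plan.** Given functions $f_1,\dots,f_m$, put $w_0=1$ and
$$w_j(s)=(w_{j-1}-s\,af_j)_+\quad(0\le s\le1),\qquad w_j=w_j(1).$$
On a set of points of total mass less than 1, we construct functions with the following properties.

- **(P1)** The edge $\langle w_j(s),af_j\rangle$ is positive for $s<1$ and zero at $s=1$.
- **(P2)** $\langle w_j(s),af_i\rangle\le0$ for all $i<j$.
- **(P3)** We have $f_1<0$ at every noisy point. From $w_1$ onward, $w^+\ge1+\sigma$ at these points, for a constant $\sigma>0$. The final vector $w_m$ is balanced.

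Take a small $\sigma>0$ and put $M=(1+\sigma)/q-1>1$. Then $M-\sigma=(1-q)(1+M)$. When the score of a noisy point has descended to $-d$, its residual is
$$\pi(d)=(1-q)(1+d)-q(1-d)_+,$$
which is positive and increasing in $d$.

Add a clean point $x_0'$ of mass $4\sigma b\,\pi(\sigma)$, and set
$$f_1=\tfrac12\mathbf 1_{x_0'}-\sigma\sum_j\mathbf 1_{x_j},\qquad f_2=\tfrac12\mathbf 1_{x_0'}.$$
Both satisfy (P1). They leave every noisy score at $-\sigma$, and the residual at $x_0'$ equal to zero.

For a large integer $I$, put $\Delta=(M-\sigma)/I$ and $d_i=\sigma+i\Delta$. Define
$$Y_I=\sqrt\sigma,\qquad Y_{i-1}=Y_i+\Delta\,\pi(d_i)/Y_i.$$
Squaring and summing shows that $Y_0^2\to\sigma+2\int_\sigma^M\pi$ as $I\to\infty$. Since $2\int_0^M\pi=(1-q)(1+M)^2-1$,
$$\lim_{\sigma\to0}\lim_{I\to\infty}\bigl(Y_0^2-(M-\sigma)^2\bigr)=\frac{1-q}q-1>0. \tag{6}$$

Add clean points $x_1',\dots,x_n'$. Give $x_1'$ mass $\mu Y_0^2$, and give each of the others mass $\mu(Y_0^2-(M-\sigma)^2)$. Define
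$$A_1=\mathbf 1_{x_1'},\qquad A_j=\mathbf 1_{x_j'}+(M-\sigma)\mathbf 1_{x_{j-1}}\quad(j\ge2).$$
Then $\|A_j\|^2=\mu Y_0^2$. The plan continues with periods $j=1,\dots,n$. Period $j$ consists of the increments
$$\frac{Y_{i-1}-Y_i}{Y_0}A_j-\Delta\mathbf 1_{x_j}\quad(i=1,\dots,I),\qquad\text{followed by}\qquad\frac{Y_I}{Y_0}A_j.$$
It lowers the score of $x_j$ to $-M$ and returns that of $x_{j-1}$ to $-\sigma$. The last increment of the plan is $(M-\sigma)\mathbf 1_{x_n}$, which brings the residual at $x_n$ to zero.

At the start of period $j$, the residual on the support of $A_j$ equals $A_j$. Adding $sA_j$ with $s\le1$ clips no label of positive mass and leaves the residual $(1-s)A_j$. When the $i$th increment is complete, its edge is therefore
$$\mu(Y_{i-1}-Y_i)Y_i-\mu\Delta\,\pi(d_i)=0.$$
The last increment of the period also ends with edge zero.

The edge of each of these increments decreases strictly throughout the period. After the period, the residual on the support of $A_j$ stays zero. Residuals at noisy points are never negative. These facts give (P1) and (P2), and the same reasoning gives (P2) for $f_1$ and $f_2$. Property (P3) holds by construction.

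Choose $\sigma$ small, and then $I$ and $n$ large. By (6), the total mass used is arbitrarily close to
$$b\,\frac{1-q}q=\epsilon+\frac{\epsilon^2}\beta<1.$$

**Step 2: the class.** Divide the remaining mass equally among new clean points $z_1,\dots,z_m$, giving each a mass $\nu>0$. These points will prevent the learner from undoing earlier increments. For $K\ge2$ and positive scales $\delta_i$ chosen below, put
$$\hat f_i=f_i+K\mathbf 1_{z_i},\qquad\mathcal H=\{\pm\delta_i\hat f_i:i\le m\}\cup\{\pm\delta_{m+1}\mathbf 1_x:x\in\mathcal X\}.$$
Extend $w_j(s)$ to a vector $\hat w_j(s)$ whose value at $z_i$ is
$$-\frac{\langle w_j(s),af_i\rangle}{\nu K}\ \ (i<j),\qquad(1-sK)_+\ \ (i=j),\qquad1\ \ (i>j).$$

By (P1) and (P2), these vectors are nonnegative, and $\hat w_j(1)=\hat w_{j+1}(0)$. Each $\hat f_i$ with $i<j$ has edge zero at $\hat w_j(s)$. The vector $\hat w_m(1)$ is balanced. We use two facts.

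(i) If $h$ has edge zero at $v\ge0$, a round that uses $h$ does not increase $\|u-v\|$. Indeed,
$$\|(u-gah)_+-v\|^2\le\|u-v\|^2-2g^2+g^2.$$
Taking $v=0$ also shows that $\|u_t\|\le1$.

(ii) Let $s'\ge0$ and $s+s'\le1$. The map $u\mapsto(u-s'a\hat f_j)_+$ is nonexpansive. It sends $\hat w_j(s)$ to a vector that differs from $\hat w_j(s+s')$ only at the points $z_i$ with $i<j$. This difference has norm at most $Gs'/K$, where $G$ does not depend on $K$. We take $G\ge\max(1,\|f_1\|,\dots,\|f_m\|)$.

Fix $0<\xi_m<\sigma\sqrt{\epsilon/n}$. For $j=m,\dots,1$, define
$$\tau_j=\frac{\xi_j}{6G},\qquad c_j=\min_{0\le s\le1-\tau_j}\langle w_j(s),af_j\rangle>0,\qquad\xi_{j-1}=\min\Bigl(\frac{\xi_j}3,\frac{c_j}{4G}\Bigr).$$
Put $K=\max(2,G/\xi_0)$. Then choose $\delta_1,\dots,\delta_{m+1}$ successively, so small that:

- all hypotheses take values in $[-1,1]$;
- $\delta_j^2\|\hat f_j\|\le\tau_j$ for $j\le m$;
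- every hypothesis with index greater than $j$ has norm less than $\delta_jc_j/2$.

**Step 3: the greedy run follows the plan.** We divide the run into stages. Suppose stage $j$ starts with $\|u-\hat w_j(0)\|\le\xi_{j-1}$, as is true for $j=1$. Let $s$ be the total coefficient of $\hat f_j$ added during the stage. The stage lasts while $s<1-\tau_j$. We show by induction on its rounds that
$$\|u-\hat w_j(s)\|\le\xi_{j-1}+Gs/K\le2\xi_{j-1}. \tag{7}$$

By (7), the edge of $\hat f_j$ at $u$ is at least $c_j-2G\xi_{j-1}\ge c_j/2$, since $z_j$ contributes a nonnegative amount. The greedy learner therefore returns either $+\delta_j\hat f_j$ or a hypothesis of smaller index. In the first case, $s$ grows by at most $\tau_j$, and (ii) preserves (7). In the second case, (i) preserves (7).

Every round of the stage has $g_t\ge\delta_jc_j/2$, and $\sum_tg_t^2\le1$. So the stage ends, within a number of rounds bounded independently of tie-breaking. At its end $s\ge1-\tau_j\ge1/K$, and hence
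$$\|u-\hat w_j(1)\|\le2\xi_{j-1}+2G\tau_j\le\xi_j.$$
After stage $m$, fact (i) keeps $\|u_t-\hat w_m(1)\|\le\xi_m$ forever.

Stage 1 uses only $+\delta_1\hat f_1$, so $u_t^+(x_i)>1$ from its first round on. In all later rounds the same inequality follows from (P3) and the choice of $\xi_m$, because $(x_i,+1)$ has mass $\epsilon/n$. This label is thus never clipped, and $F_t(x_i)=1-u_t^+(x_i)<0$. Hence $\epsilon_t\ge\epsilon$ for all $t\ge1$.

**Step 4: samples.** Let $T$ be a round by which stage $m$ has ended under every tie-breaking. Consider distributions $D_l\to D$ with the same support, and a greedy run on each. Every subsequence has a further subsequence along which the first $T$ hypotheses agree. Along it, the first $T$ rounds converge to a greedy run on $D$. So for large $l$ we have $u_t^+(x_i)>1$ for $1\le t\le T$.

By changing only the weights of the negative labels, we obtain $D_l$-balanced vectors $v_l\to\hat w_m(1)$. The $L_2(D_l)$ distance from $u_T$ to $v_l$ is at most $\xi_m+o(1)$, and by (i) it does not increase in later rounds. Thus $u_t^+(x_i)>1$ for all $t\ge T$ as well.

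It follows that every greedy run on every distribution sufficiently near $D$, with the same support, labels all the $x_i$ by $-1$ in every round $t\ge1$. The law of large numbers completes the proof. ∎

### Proof of the Example

Write $x=(x^1,\dots,x^4)$. The initial residual is
$$r_0=\tfrac13(1+x^1+x^2+x^3+x^4)-\tfrac{128}{75}\mathbf 1_{x^*}.$$
Its Fourier coefficients are $17/75$ on the five parities of degree at most one, and $-8/75$ on the other eleven. As long as nothing is clipped, $r_t=r_0-F_t$. Since $4\cdot17/75<1$, the first five rounds select the five parities of degree at most one, and $F_5(x^*)=17/15$.

The sum $U=u^++u^-=\overline F-\underline F$ never decreases. From $t=5$ on, we therefore have $U\ge32/15$ and $pU\ge128/125$ at $x^*$.

The identity $\|u\|^2=\mathbb E[p(1-p)U^2]+\|r\|^2$, Lemma 1 and Parseval's identity give
$$\|r_{t+1}\|^2\le\|r_t\|^2-g_t^2\le\tfrac{15}{16}\|r_t\|^2.$$
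Hence $\|r_5\|^2\le11(8/75)^2<0.126$, and $\|r_t\|^2<1/16$ for $t\ge17$.

The twelve rounds in between move the score by at most $\sqrt{12\cdot0.126}<2$. So the label $-1$ at $x^*$ is not clipped up to $t=17$. It is not clipped later either, since $u^-(x^*)=0$ would give $r(x^*)=pU>1$ and $\|r\|^2>1/16$. Thus, for $t\ge5$,
$$F_t(x^*)=u_t^-(x^*)-1=pU_t-r_t(x^*)-1\ge\tfrac3{125}-r_t(x^*).$$
As $r_t\to0$, this is eventually positive. ∎
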